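# When Does Spectral Kernel Learning Have a Minimiser?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Kernel Learning minimises a contrastive loss on $n$ triplets plus a ridge penalty $\lambda\|f\|^2$. Unlike in kernel regression, a positive penalty does not guarantee a minimiser: below a critical value of $\lambda$, the objective is unbounded. We determine this value up to logarithmic factors, for every Sobolev (Matérn) kernel and every embedding dimension $h$, under both flip and noise augmentations. For smoothness $s$ in dimension $d$, flips give the threshold $n^{1-s/d}$ for all $h$. Under noise, the threshold is a maximum of three power laws in $n$ and $h$. It equals $n^{\max\{1/2-s/d,\;7/8-5s/(4d)\}}$ for fixed $h$ and rises to $n^{3/4-s/d}$ at $h=\sqrt n$. For the Laplace kernel in dimension $d\ge3$, we show that every fixed $\lambda$ eventually fails, whatever the augmentation and the embedding dimension. Sharing the negative samples between anchors removes this failure.

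## 1 Introduction

Contrastive learning builds an embedding from unlabelled data by aligning each point with an augmented copy and separating it from unrelated points. Kernel versions of this idea promise the mathematical tractability of supervised kernel machines. The most basic property of those machines is that regularisation makes the training problem solvable. We ask whether this property survives.

**Spectral Kernel Learning.** Esser, Fleissner and Ghoshdastidar (2023) minimise the spectral contrastive loss of HaoChen et al. (2021) over a reproducing kernel Hilbert space (RKHS). They use one positive and one negative sample per anchor, add a ridge penalty, and express the embedding at the optimum through kernel matrices. This presupposes that an optimum exists.

**Why the penalty may fail.** The reward for aligning positive pairs is quadratic in the embedding, just like the penalty. The loss also has a quartic term, but this term only sees the $n$ negative pairs. If an embedding makes those pairs orthogonal and earns more than its penalty, scaling it up sends the objective to $-\infty$. *How much regularisation is needed to exclude all such embeddings?*

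**Contributions.**

1. *Threshold.* Existence of a minimiser is governed by one data-dependent number $\lambda_h^*$ (Theorem 1).
2. *Arbitrary augmentations.* We bound $\lambda_h^*$ from both sides, and both bounds are attained (Theorem 2). For rough kernels $\lambda_h^*\to\infty$, so adding data eventually destroys the minimiser.
3. *Noise augmentations.* Our main result gives the order of $\lambda_h^*$ for all smoothness parameters and embedding dimensions (Theorem 3).
4. *A repair.* If every anchor is compared with every negative sample, the threshold tends to zero (Theorem 4).

**Related Work.** The generalisation bounds of Esser et al. (2023) hold on a fixed norm ball and do not address existence. Cabannes et al. (2023) solve the regularised population problem in an RKHS, and Tinati and Tu (2026) study the asymptotics of the single-negative loss for linear features. The closest phenomenon is the "train-loss hacking" of Kato and Teshima (2021), who observe that empirical density ratio objectives diverge for flexible models. For a ratio model that is linear in its parameters, any ridge penalty prevents this. Our question is analogous to the existence of the maximum likelihood estimate in logistic regression (Candès and Sur 2020). We know of no earlier rate for the threshold studied here.

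Our proofs are related to orthogonal representations of graphs (Lovász 1979). For random graphs, the semidefinite value (Coja-Oghlan 2005; Potechin and Xu 2026) and the minimal dimension (Alon et al. 2020) of such representations have been studied. We need estimates at every intermediate dimension, and for functions that vary within each vertex. Further borrowed techniques are credited where they are used.

**Notation.** Data lie in $\Omega=[0,1]^d$. The RKHS is $\mathcal H$ and its feature map is $\phi$. For $f\in\mathcal H^h$ we put $\|f\|^2=\sum_t\|f_t\|_{\mathcal H}^2$, and $\|f\|_2$ is the $L^2(\Omega)$ norm. We use $|\cdot|$ for Euclidean length, volume and cardinality. Constants $c,C$, and those implicit in $\asymp$, do not depend on $n$ or $h$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and $a\approx b$ if also $b\lesssim a$. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$. The dimension $h$ may depend on $n$.

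## 2 Existence of Minimisers

We begin with the model, which is Definition 2 of Esser et al. (2023).

**Definition 1 (Spectral Kernel Learning).** Given triplets $(x_i,x_i^+,x_i^-)_{i\le n}$, minimise
$$\mathcal L_\lambda(f)=-2P(f)+R(f)+\lambda\|f\|^2$$
over $f\in\mathcal H^h$, where
$$P(f)=\sum_{i=1}^n f(x_i)^Tf(x_i^+),\qquad R(f)=\sum_{i=1}^n\big(f(x_i)^Tf(x_i^-)\big)^2 .$$

We call $(x_i,x_i^+)$ a positive pair and $(x_i,x_i^-)$ a negative pair. As in the source, the loss is summed over the sample. For an averaged loss, all thresholds below are divided by $n$.

**Theorem 1 (Critical regularisation).** *For any kernel and any sample, let*
$$\lambda_h^*=\max\{2P(f):\ f\in\mathcal H^h,\ \|f\|\le1,\ R(f)=0\}.$$
*If $\lambda>\lambda_h^*$, then $\mathcal L_\lambda$ has a minimiser. If $0\le\lambda<\lambda_h^*$, then $\inf\mathcal L_\lambda=-\infty$.*

The threshold is non-decreasing in $h$. We estimate it under the following standing assumption.

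**Assumption 1.** The space $\mathcal H$ is the Sobolev space $H^s(\Omega)$, with an equivalent norm, for some $s>d/2$. The triplets are i.i.d., and $x^-$ is independent of $(x,x^+)$. Each of $x,x^+,x^-$ has a bounded density, and the densities of $x$ and $x^-$ are bounded away from zero.

This covers all Matérn kernels. The Laplace kernel $e^{-\gamma|x-y|}$ has $s=(d+1)/2$. Throughout, we write
$$\alpha=2s/d>1,\qquad N=\sqrt n .$$

Under Assumption 1 the expected loss of one triplet is at least $c\|f\|_2^4/h-C\|f\|_2^2$. It is therefore bounded below even without a penalty, and the threshold is purely an effect of sampling.

## 3 The Size of the Critical Regularisation

The relevant scale is $N$ rather than $n$. A region of volume slightly below $1/N$ contains about $N$ data points, but typically does not contain both ends of any negative pair. The quartic term then ignores every function supported there.

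### 3.1 Arbitrary Augmentations

We say that the augmentation *contains a flip* if, with a fixed positive probability and independently of $x$, it returns $x^+=Tx$ for a fixed isometry $T$ of $\Omega$. Mirroring an image is an example.

**Theorem 2 (Bounds for all augmentations).** *For every $h$, whp,*
$$N^{1-\alpha}\max\{1,\,N^{(3-\alpha)/4}\}\ \lesssim\ \lambda_h^*\ \lesssim\ N^{2-\alpha}.$$
*If the augmentation contains a flip, then $\lambda_h^*\approx N^{2-\alpha}$ whp.*

Substituting $\alpha=1+1/d$ gives the following consequence.

**Corollary 1 (Laplace kernel).** *For the Laplace kernel, $\lambda_h^*\gtrsim n^{1/4-5/(8d)}$ whp. If $d\ge3$, then for every fixed $\lambda\ge0$, every $h$ and every augmentation, $\inf\mathcal L_\lambda=-\infty$ whp.*

### 3.2 Noise Augmentations

**Definition 2 (Diffuse augmentation).** The augmentation is *diffuse* if $(x,x^+)$ has a bounded density on $\Omega^2$ that is bounded away from zero on some non-empty open set.

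Additive Gaussian noise of fixed variance, conditioned to stay in $\Omega$, is diffuse.

**Theorem 3 (Threshold under diffuse augmentations).** *Let the augmentation be diffuse and put $\bar h=\min\{h,N\}$. Then, whp,*
$$\lambda_h^*\ \approx\ N^{1-\alpha}\max\{\Psi_1,\Psi_2,\Psi_3\},$$
*where*
$$\Psi_1=\bar h^{1/2},\qquad \Psi_2=N^{1-\alpha/2}\,\bar h^{(\alpha-1)/2},\qquad \Psi_3=N^{(3-\alpha)/4}\,\bar h^{(\alpha-1)^2/(4\alpha)} .$$

For fixed $h$ this matches the lower bound of Theorem 2. The table lists the main special cases.

| Augmentation | $h$ | $\lambda_h^*$, up to logarithms | Critical smoothness |
|---|---|---|---|
| diffuse | fixed | $n^{\max\{1/2-s/d,\ 7/8-5s/(4d)\}}$ | $s=7d/10$ |
| diffuse | $\ge\sqrt n$ | $n^{3/4-s/d}$ | $s=3d/4$ |
| flip | any | $n^{1-s/d}$ | $s=d$ |

Above the critical smoothness, every fixed $\lambda>0$ gives a minimiser whp. Below it, none does.

**Remark 1 (Three mechanisms).** Each term comes from a different embedding made of bumps. We call the bumps placed on positive samples *hubs*, and those placed on anchors *leaves*.

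- For $\Psi_1$, there are $h$ hubs and $h$ leaves, all of volume about $1/N$.
- For $\Psi_2$, there are $h$ such hubs and about $n/h$ smaller leaves.
- For $\Psi_3$, there is one hub and about $N$ leaves. Each leaf is a narrow spike on a wider base. The spikes collect the reward, and the bases cancel the inner products of the spikes on negative pairs.

If $\alpha\ge3$, then $\Psi_1$ dominates for all $h$. If $\alpha<3$, then $\Psi_3$ dominates for small $h$. It is overtaken by $\Psi_1$ when $2\le\alpha<3$, and by $\Psi_2$, at $h=N^{\alpha/(\alpha+1)}$, when $\alpha<2$.

### 3.3 Shared Negatives

The empirical loss of HaoChen et al. (2021) contrasts all pairs in the sample. The analogous change here needs no additional data and leaves the expected loss unchanged.

**Theorem 4 (Threshold with shared negatives).** *Replace $R$ by $\frac1n\sum_{i,j}(f(x_i)^Tf(x_j^-))^2$. Then Theorem 1 still holds, and $\lambda_h^*\lesssim n^{1-\alpha}$ whp, for every $h$ and every augmentation. In particular, every fixed $\lambda>0$ gives a minimiser whp.*

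## 4 Discussions and Outlook

**Embedding dimension.** Under noise and for $s\ge3d/2$, increasing $h$ from $1$ to $\sqrt n$ raises the required penalty by a factor of about $n^{1/4}$. Under flips, it changes the penalty by at most logarithmic factors. Whether a penalty tuned for one dimension is safe for another thus depends on the augmentation.

**Limitations.** The results are asymptotic, with $d$ and the noise level fixed, and we have not optimised the logarithms. They do not cover the Gaussian kernel, or the $\ell_1$ form of the Laplacian kernel used in the experiments of Esser et al. when $d>1$. They concern global minimisation, and we leave open whether gradient descent finds the divergent directions.

## References

- Alon, N., Balla, I., Gishboliner, L., Mond, A., Mousset, F. (2020). The minrank of random graphs over arbitrary fields. arXiv:1809.01873.
- Arriaga, R., Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*.
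- Cabannes, V., Kiani, B., Balestriero, R., LeCun, Y., Bietti, A. (2023). The SSL interplay: augmentations, inductive bias, and generalization. arXiv:2302.02774.
- Candès, E., Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*.
- Coja-Oghlan, A. (2005). The Lovász number of random graphs. arXiv:math/0306266.
- Esser, P., Fleissner, M., Ghoshdastidar, D. (2023). Non-parametric representation learning with kernels. arXiv:2309.02028.
- HaoChen, J., Wei, C., Gaidon, A., Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Hind, H., Molloy, M., Reed, B. (1997). Colouring a graph frugally. *Combinatorica*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kato, M., Teshima, T. (2021). Non-negative Bregman divergence minimization for deep direct density ratio estimation. arXiv:2006.06979.
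- Kyng, R., Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*.
- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*.
- Lovász, L., Saks, M., Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications*.
- Potechin, A., Xu, J. (2026). Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.
- Srebro, N., Sridharan, K., Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Tinati, M., Tu, S. (2026). On the asymptotics of self-supervised pre-training: two-stage M-estimation and representation symmetry. arXiv:2603.27631.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

# Appendix

The appendix has four parts:

- A. Standard Tools
- B. Proof of Theorem 1
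- C. Upper Bounds
- D. Lower Bounds

We take $n$ sufficiently large throughout. With $\theta=(\alpha-1)/(2\alpha)\in(0,\tfrac12)$ and $\nu=N/\bar h$, the terms of Theorem 3 read
$$\Psi_1=\bar h^{1/2},\qquad\Psi_2=\bar h^{1/2}\nu^{1-\alpha/2},\qquad\Psi_3=\bar h^{(1-\theta)/2}\nu^{(3-\alpha)/4}.\tag{1}$$

## A Standard Tools

For a cube $Q\subseteq\Omega$, let $f_Q$ be the restriction of $f$ to $Q$, rescaled to a function on $\Omega$. Let $|\cdot|_s$ be the top-order Sobolev–Slobodeckij seminorm. The following facts hold for vector-valued functions with constants independent of $h$, by summing over coordinates and using Hölder's inequality.

**(S1) Scaling.** We have $\|g\|^2\asymp\|g\|_2^2+|g|_s^2$. Summing over the dyadic cubes of volume $v$ gives $\sum_Q|f_Q|_s^2\le v^{\alpha-1}|f|_s^2$.

**(S2) Embedding.** We have $\|g\|_\infty\le C\|g\|_2^{2\theta}\|g\|^{1-2\theta}$ (Gagliardo–Nirenberg). Moreover, $g$ is Hölder continuous with a fixed exponent and constant $C\|g\|$.

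**(S3) Bumps.** Let $tQ$ be the cube concentric with $Q$ whose side is $t$ times as long. Let $\varphi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $Q$ and equal to $1$ on $\frac12Q$. For cubes of equal volume $v\le1$ and bounded overlap,
$$\Big\|\sum_Q\varphi_Qw_Q\Big\|^2\le Cv^{1-\alpha}\sum_Q|w_Q|^2 .$$
This follows by differentiation for integer orders and by interpolation in general.

We also use three probabilistic facts.

**(P1) Gaussian polynomials** (Janson 1997). A centred polynomial $Y$ of degree at most six in Gaussian variables satisfies $\mathbb P(|Y|>t)\le C\exp(-c(t^2/\mathbb EY^2)^{1/6})$.

**(P2) Matrix Bernstein** (Tropp 2012). Let $X_i$ be independent centred symmetric $m\times m$ matrices with $\|X_i\|_{\rm op}\le C$ and $\|\sum\mathbb EX_i^2\|_{\rm op}\le b^2$. Then $\mathbb P(\|\sum X_i\|_{\rm op}>t)\le2m\exp(-ct^2/(b^2+t))$.

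**(P3) Johnson–Lindenstrauss.** For $\varepsilon\in(0,1]$, any $n$ vectors of length at most one can be replaced by vectors in dimension $O(\varepsilon^{-2}\log n)$, changing each entry of the Gram matrix by at most $\varepsilon$.

## B Proof of Theorem 1

Let $\mathcal H_X$ be the span of the features of the $3n$ data points. Projection onto $\mathcal H_X^h$ preserves $P$ and $R$ and does not increase the norm. We may therefore work in this finite-dimensional space, where the maximum defining $\lambda_h^*$ is attained.

If $f$ attains it and $0\le\lambda<\lambda_h^*$, then $\mathcal L_\lambda(tf)\le t^2(\lambda-\lambda_h^*)\to-\infty$.

Now let $\lambda>\lambda_h^*$. On the compact set $\{\|f\|=1,\ 2P(f)\ge\lambda\}$ the function $R$ is positive, and hence bounded away from zero. Consequently there is $t_0$ such that
$$\mathcal L_\lambda(tf)=t^4R(f)+t^2(\lambda-2P(f))\ge0=\mathcal L_\lambda(0)$$
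for all $\|f\|=1$ and $t\ge t_0$. A minimiser over the ball of radius $t_0$ is thus a global minimiser. The same argument applies to shared negatives. ∎

## C Upper Bounds

We split $f$ into pieces that each live on a single scale, and then show that the negative pairs force these pieces to be nearly orthogonal.

A *cell* is a dyadic cube of volume at least $n^{-2\alpha/(\alpha-1)}$, so there are $n^{O(1)}$ cells. A *layer* is a non-empty set of cells of equal volume. A *profile* on a layer is a map $F:\Omega\to\mathbb R^h$ that vanishes outside the layer and satisfies $\|F_Q\|\le C_0$ on each of its cells. Here $C_0$ is a sufficiently large constant.

### C.1 Decomposition into Layers

The first lemma is a stopping-time argument of Calderón–Zygmund type.

**Lemma 1.** *Let $\|f\|\le1$. There are $O(\log^2n)$ layers, with pairwise disjoint cells, outside which $|f|\le Cn^{-\alpha}$. On a layer with $p$ cells of volume $v$ there is a profile $F$ such that, on each of its cells $Q$,*
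$$f=a_QF,\qquad\|F_Q\|_2=1,\qquad0<a_Q^2\le Cv^{\alpha-1}/p .$$
*Each such $Q$ contains a cube of volume $cv$ on which $F(x)^TF(y)\ge1/2$ for all $x,y$.*

*Proof.* Call a cell regular if $|f_Q|_s<\|f_Q\|_2$, and select the maximal regular cells. Put $a_Q=\|f_Q\|_2$ and $F_Q=f_Q/a_Q$. Then $\|F_Q\|\le C_0$ by (S1).

If $Q\ne\Omega$ is selected, its parent $\hat Q$ is not regular, so $a_Q^2\le2^d\|f_{\hat Q}\|_2^2\le2^d|f_{\hat Q}|_s^2$. By (S1), the selected cells of volume $v$ satisfy $\sum a_Q^2\le Cv^{\alpha-1}$. This also holds if $\Omega$ itself is selected.

A point in no selected cell lies in a smallest cell $Q$ that is not regular. There $|f|\le C|f_Q|_s\le Cn^{-\alpha}$. Discard the selected cells with $a_Q<n^{-\alpha}$, and group the rest by volume and by $\lfloor\log_2a_Q\rfloor$. This gives the layers and the bound on $a_Q$. The last claim follows from Hölder continuity near a point where $|F_Q|\ge1$. ∎

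### C.2 A Uniform Estimate

The next lemma combines random projection (Arriaga and Vempala 2006) with margin bounds at all scales, in the spirit of Srebro et al. (2010). Its conclusion does not depend on $h$.

**Lemma 2.** *Whp the following holds for all $h$, all pairs of layers and all profiles $F_1,F_2$ on them. Let $p$ be the sum of the sizes of the two layers. If $M(x,y)=F_1(x)^TF_2(y)$ vanishes on all negative pairs, then*
$$n\iint M^2\lesssim p .$$
*If the augmentation is diffuse, then also $\sum_iM(x_i,x_i^+)^2\lesssim p$.*

*Proof.* **Step 1: a net.** Fix the layers and $\tau\in[1/n,1]$. We show that the class of all functions $F_1(x)^TF_2(y)$ has a $\tau$-net in the supremum norm whose size has logarithm at most $Cp\tau^{-2}\log^8n$.

Let $\xi$ be a sequence of standard Gaussians and let $\zeta,\zeta'$ be isonormal Gaussian processes on $\mathcal H$, all independent. For cells $Q,Q'$ of the two layers, put
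$$t_Q=\zeta(\xi^TF_{1,Q}),\qquad t'_{Q'}=\zeta'(\xi^TF_{2,Q'}).$$
By the reproducing property,
$$\mathbb E\big[t_Q\,\zeta(\phi(z))\;t'_{Q'}\,\zeta'(\phi(z'))\big]=F_{1,Q}(z)^TF_{2,Q'}(z').$$
The product is a Gaussian polynomial of degree six. Its variance is bounded, since each factor has bounded moments of every fixed order. Average it over $q=\lceil\tau^{-2}\log^7n\rceil$ independent copies of $(\xi,\zeta,\zeta')$.

By (S2), there is a grid of $n^{O(1)}$ points $(z,z')$ such that passing to the nearest grid point changes the right-hand side by at most $\tau/8$. Fix the profiles. By (P1) and a union bound, with probability at least $1/2$ all averages on the grid are within $\tau/8$ of their means and all factors are at most $n$ in absolute value. Call this event success.

On success, rounding the $pq$ numbers $t_Q,t'_{Q'}$ to multiples of $n^{-5}$ changes each average by $O(n^{-2})\le\tau/8$. Given the Gaussians, the rounded numbers therefore determine $M$ up to $3\tau/8$.

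For any finite $\tau$-separated subclass, some realisation of the Gaussians is a success for at least half of its members. These members have distinct rounded numbers. The subclass thus has at most $2(3n^6)^{pq}$ elements, and a maximal such subclass is the required net.

**Step 2: a union bound.** Fix these nets for all dyadic $\tau\in[1/n,1]$. For each net element $M'$ put $S=\{|M'|>\tau\}$, and let $E=p\tau^{-2}\log^9n$.

The set $S$ contains no negative pair with probability at most $e^{-cn|S|}$. In the diffuse case, it contains more than $C(n|S|+E)$ positive pairs with probability at most $e^{-E}$. For each $p$ there are $n^{O(p)}$ pairs of layers. Hence, whp, every such $S$ without negative pairs satisfies $n|S|\le CE$ and, in the diffuse case, contains at most $CE$ positive pairs.

Suppose that $M$ vanishes on the negative pairs and $\|M-M'\|_\infty\le\tau$. Then $S$ contains no negative pair, and $S\supseteq\{|M|>2\tau\}$. Since $|M|\le C$, we have
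$$M^2\le Cn^{-2}+C\sum_\tau\tau^2\,\mathbf 1\{|M|>2\tau\},$$
and both claims follow. ∎

Chernoff's inequality and a union bound also give, whp:

- **(E1)** Each cell of volume $v$ contains $\lesssim nv+1$ data points.
- **(E2)** In the diffuse case, any two layers, with $p_1,p_2$ cells of volumes $v_1,v_2$, are joined by $\lesssim np_1v_1p_2v_2+p_1+p_2$ positive pairs.

We work on these events and on that of Lemma 2. Let $\|f\|\le1$ and $R(f)=0$. Consider a layer from Lemma 1 with $p$ cells, and write their volume as $v=1/(Nu)$. The matrices $\Sigma_Q=\int_\Omega F_QF_Q^T$ have trace one.

Apply Lemma 2 with both profiles equal to the restriction of $F$ to a subset $\mathcal K$ of the layer. Then $n\iint M^2=u^{-2}\|\sum_{\mathcal K}\Sigma_Q\|_{\rm Fr}^2$, so
$$\Big\|\sum_{Q\in\mathcal K}\Sigma_Q\Big\|_{\rm Fr}\lesssim u\sqrt{|\mathcal K|}.\tag{2}$$
For a single cell the left side is at least $c$, by the last claim of Lemma 1. For the whole layer it is at least $p/\sqrt h$. Together with $pv\le1$, this yields
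$$u\gtrsim1,\qquad p\lesssim\min\{\bar hu^2,\,Nu\}.\tag{3}$$

Pairs with an end outside the layers contribute $O(n^{1-\alpha})$ to $P(f)$. This is within all the bounds claimed, so we ignore them.

### C.3 Proof of the Upper Bound in Theorem 2, and of Theorem 4

We have $2P(f)\le\sum_i(|f(x_i)|^2+|f(x_i^+)|^2)$. By Lemma 1 and (E1), a layer with cells of volume $v$ contributes
$$\lesssim v^{\alpha-1}(nv+1)\tag{4}$$
to this sum. Since $v\lesssim1/N$ by (3), we obtain $\lambda_h^*\lesssim N^{2-\alpha}$.

With shared negatives, $R(f)=0$ means that every $f(x_j^-)$ is orthogonal to $\operatorname{span}\{f(x_i):i\le n\}$. Compose $f$ with the projection onto this span. This preserves $P(f)$, does not increase the norm, and gives $f(x_j^-)=0$ for all $j$.

By Lemma 1, every cell in a layer then contains a cube of volume $cv$ without negative samples. Whp every cube in $\Omega$ of volume $C\log n/n$ contains one. Hence $v\lesssim1/n$, and (4) gives $\lambda_h^*\lesssim n^{1-\alpha}$. ∎

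### C.4 Proof of the Upper Bound in Theorem 3

It suffices to bound the contribution of one pair of layers, which may coincide. Label them so that $p_1\le p_2$, and put $u=u_2$. Let $m$ be the number of positive pairs joining them, in either order. Let $W$ be the sum of $|F_1^TF_2|$ over these pairs.

By Lemma 1 and $u_1\gtrsim1$, their contribution to $P(f)$ is $\lesssim N^{1-\alpha}X$, where
$$X=u^{(1-\alpha)/2}\,\frac{W}{\sqrt{p_1p_2}} .$$
By (E2), $m\lesssim p_1p_2/u+p_2$. We show that $X\lesssim\max\{\Psi_1,\Psi_2,\Psi_3\}$.

**Case 1: $p_1\ge u$.** Here $m\lesssim p_1p_2/u$. Lemma 2, applied in both orders, and Cauchy–Schwarz give $W\lesssim\sqrt{mp_2}$. By (3),
$$X\lesssim u^{(1-\alpha)/2}\sqrt{p_2/u}\lesssim u^{(1-\alpha)/2}\min\{\bar hu,N\}^{1/2}.$$
The last expression is a multiple of a power of $u$ for $u\le\nu$, and it decreases for $u\ge\nu$. Its values at $u=1$ and $u=\nu$ are $\Psi_1$ and $\Psi_2$. As $u\gtrsim1$, we get $X\lesssim\max\{\Psi_1,\Psi_2\}$.

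**Case 2: $p_1<u$.** Here $m\lesssim p_2$. For a cell $Q$ of the first layer, let $\mathcal K_Q$ be the set of cells of the second layer joined to it by a positive pair, and let $m_Q=|\mathcal K_Q|$. By (E1) and (3),
$$m_Q\lesssim\bar m:=\min\{N,\bar hu^2\}.$$
By (E2) and (3), any two of the cells are joined by $\lesssim1$ positive pairs.

Let $\Gamma$ be the Gram matrix in $\mathcal H$ of the coordinates of $F_{1,Q}$. Then $\operatorname{Tr}\Gamma\le C$, and $|F_{1,Q}(z)^Tw|\le C|\Gamma^{1/2}w|$ for all $z$ and $w$. The functions $G_{Q'}=\Gamma^{1/2}F_{2,Q'}$ satisfy $\|G_{Q'}\|\le C$, and (2) gives
$$\sum_{Q'\in\mathcal K_Q}\|G_{Q'}\|_2^2=\operatorname{Tr}\Big(\Gamma\sum_{Q'\in\mathcal K_Q}\Sigma_{Q'}\Big)\lesssim u\sqrt{m_Q}.$$
By (S2) and Jensen's inequality, the pairs at $Q$ contribute
$$\lesssim\sum_{Q'\in\mathcal K_Q}\|G_{Q'}\|_\infty\lesssim\sum_{Q'\in\mathcal K_Q}\|G_{Q'}\|_2^{2\theta}\lesssim u^\theta m_Q^{1-\theta/2}\lesssim u^\theta\,\bar m^{(1-\theta)/2}\sqrt{m_Q}$$
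to $W$. Since $\sum_Q\sqrt{m_Q}\le\sqrt{2p_1m}\lesssim\sqrt{p_1p_2}$, it follows that
$$X\lesssim u^{\theta+(1-\alpha)/2}\min\{N,\bar hu^2\}^{(1-\theta)/2}.$$
For $u\le\sqrt\nu$ this equals $\bar h^{(1-\theta)/2}u^{(3-\alpha)/2}$. For larger $u$ it decreases, because $\theta<(\alpha-1)/2$. Its value at $u=1$ is at most $\Psi_1$, and its value at $u=\sqrt\nu$ is $\Psi_3$. ∎

## D Lower Bounds

Put $L=\log^2n$. We repeatedly use Markov's inequality in the following form: if each item is discarded with probability $o(1)$, uniformly over the items, then whp only an $o(1)$ fraction is discarded.

### D.1 Proof of the Lower Bounds in Theorem 2

It suffices to take $h=1$. Fix a dyadic volume $v_1\asymp1/(NL)$, an integer $m\in\{1,\lfloor nv_1/2\rfloor\}$, and a dyadic volume $v_2\asymp v_1/\sqrt m$. Some dyadic cube $H$ of volume $v_1$ has $\mathbb P(x^+\in H)\ge v_1$.

Whp at least $m$ positive samples lie in $H$. Also whp, for every dyadic $Q$ of volume $v\in\{v_1,v_2\}$, the cube $2Q$ contains at most $Cnv$ anchors. Condition on anchors and positive samples with these properties.

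Select $m$ indices with $x_i^+\in H$. For dyadic $Q$ of volume $v_2$, let $c_Q$ count the selected anchors in $Q$. Put
$$U=2H\cup\bigcup_{c_Q>0}2Q,$$
so that $|U|\le C\sqrt m\,v_1$. Discard $Q$ if a negative pair lies in $2Q\times U$ or in $2H\times2Q$. This has probability at most $Cnv_2\sqrt m\,v_1\le C/L^2$. Thus, whp, the retained cubes satisfy $S:=\sum c_Q^2\ge m/2$. Also whp, no negative pair lies in $2H\times2H$.

Let $g=\varphi_{2H}$, let $\ell=\sum c_Q\varphi_{2Q}$ over the retained cubes, and let $f=g/\|g\|+\ell/\|\ell\|$. Then $R(f)=0$ and $\|f\|\le2$. All these functions are non-negative, so $P(f)\ge S/(\|g\|\|\ell\|)$. By (S3),
$$\lambda_1^*\ge c\sqrt m\,(v_1v_2)^{(\alpha-1)/2}\approx N^{1-\alpha}m^{(3-\alpha)/4}.$$
The two choices of $m$ give the general lower bound.

For a flip $T$, take $f=\varphi_{2H}+\varphi_{2T(H)}$. Whp $R(f)=0$ and $P(f)\ge cnv_1$. Hence $\lambda_1^*\ge cnv_1^\alpha\approx N^{2-\alpha}$. ∎

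### D.2 A Reduction for Diffuse Augmentations

There are disjoint cubes $A,B$ such that the law of $(x,x^+)$ is a mixture of the uniform law on $A\times B$, with a fixed weight in $(0,\frac12]$, and another law with bounded density. Call an index *free* if its pair is drawn from the uniform component.

Given a set $J$ of free indices, the *constraints* are all negative pairs together with the positive pairs whose index is outside $J$. Suppose that $g$ is supported in $B$, that $\ell$ is supported in $A$, and that $g+\ell$ takes orthogonal values at the two ends of every constraint. The supports are disjoint, so the same holds for $g/\|g\|+\ell/\|\ell\|$. Therefore
$$\lambda_h^*\ge\frac{\sum_{i\in J}\ell(x_i)^Tg(x_i^+)}{2\|g\|\,\|\ell\|}.\tag{5}$$

By monotonicity we may assume $h\le N$. If $h\lesssim1$, the lower bound in Theorem 3 already follows from Theorem 2, because $1-\alpha/2\le(3-\alpha)/4$. From now on $v_1=1/(NL)$.

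### D.3 Proof of the Lower Bounds $\Psi_1$ and $\Psi_2$

We use sequential orthogonalisation, as in Lovász et al. (1989). Assume $h\ge L^2$, fix $u\in\{1,N/h\}$, and let $J$ consist of all free indices.

Fix $h$ disjoint cubes $H_t\subset B$ of volume $v_1$, the hubs. Fix $p=\lceil hu^2\rceil$ disjoint cubes in $A$ of volume $v_2=v_1/u$, the leaves. Each family has total volume at most $2/L$, so it fits. Discard any of these cubes that contains both ends of a constraint. Also discard a leaf $Q$ in either of the following cases:

- More than $h/4$ constraints join it to hubs or leaves.
- The numbers of free anchors in $Q$ and in $\frac12Q$ are not both in $[cnv_2,Cnv_2]$.

The expected number of constraints within one cube is $O(L^{-2})$. The expected count in the first case is at most $Cnv_2(hv_1+pv_2)\le Ch/L^2$. For the second case, note that $nv_2\ge L$. Hence whp three quarters of the hubs and of the leaves are retained.

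Condition on everything except the points $x_i^+$ with $i\in J$. This fixes the retained cubes, and these points remain independent and uniform on $B$. Put $g=\sum_t\varphi_{H_t}e_t$ over the retained hubs, and let $V\subseteq\mathbb R^h$ be the span of these basis vectors $e_t$. For the retained leaves, the vectors
$$y_Q=\sum_{i\in J}\varphi_Q(x_i)\,g(x_i^+)\in V$$
are independent.

Process these leaves in a fixed order. Let $V_Q$ be the subspace of $V$ orthogonal to $e_t$ for every hub, and to $w_{Q'}$ for every earlier leaf, that a constraint joins to $Q$. Define $w_Q$ as the projection of $y_Q$ onto $V_Q$. Then $\ell=\sum\varphi_Qw_Q$ meets the requirements of (5), with numerator $S=\sum|w_Q|^2$.

The space $V_Q$ has dimension at least $h/2$ and is independent of $y_Q$. On $V$, the covariance of $g(x_i^+)$ is $\beta_1I-\beta_2\mathbf 1\mathbf 1^T$, where $\beta_1\asymp v_1$ and $\beta_2\asymp v_1^2$. This is at least $cv_1I$, since $hv_1\le1/L$. Consequently,
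$$\mathbb E\big[\,|w_Q|^2\mid\text{earlier leaves}\,\big]\ge cD,\qquad D:=nv_1v_2h=\frac h{uL^2}.$$

Moreover, $|w_Q|^2\le\sum_tn_t^2$, where $n_t$ counts the free pairs from $Q$ to $H_t$. These counts are multinomial with means $O(D/h)=o(1)$, so $\mathbb E|w_Q|^4\le C(D+D^2)$. The martingale part of $S$ therefore has variance at most $Cp(D+D^2)$. This is $o(p^2D^2)$, because $p\ge L^2$ and $pD\ge L^2$.

By Chebyshev's inequality, $S\ge cpD$ whp. Now (5) and (S3) give
$$\lambda_h^*\ge c\sqrt{pD/h}\,(v_1v_2)^{(\alpha-1)/2}\approx N^{1-\alpha}h^{1/2}u^{1-\alpha/2}.$$
The two choices of $u$ give $\Psi_1$ and $\Psi_2$. ∎

### D.4 Prescribing Inner Products in Low Dimension

For $\Psi_3$ we must cancel errors exactly, using few dimensions and short vectors. We do so by a randomised Cholesky elimination along a frugal colouring (Hind et al. 1997). The martingale analysis is in the spirit of Kyng and Sachdeva (2016).

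**Lemma 3.** *Let $1\le D\le n$ be an integer. Consider a graph on at most $n$ vertices with degrees at most $D$, in which adjacent vertices have at most $\sqrt D$ common neighbours. For any edge weights with $|r_{jl}|\le\eta$, there are vectors $w_j$ in dimension $\lesssim D$ such that $w_j^Tw_l=r_{jl}$ on every edge and $|w_j|^2\lesssim\eta\sqrt D$.*

*Proof.* By scaling, assume $\eta=1$. Colour the vertices one by one from $2D$ colours, choosing uniformly among the colours not used by earlier neighbours. Each colour has conditional probability at most $1/D$. By Chernoff's inequality, there is thus a proper colouring in which no vertex has more than $q=\lceil C\log n\rceil$ neighbours of any one colour.

Choose unit vectors $g_j$ in dimension $O(\log^3n)$ with $|g_j^Tg_l|\le1/(2q)$ for $j\ne l$. Any $q$ of them have Gram matrix at least $I/2$. Let $\epsilon_j$ be independent random signs, and let $\beta=C'q\sqrt{D\log n}$ with $C'$ large.

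The vector $w_j$ has one block $w_j^t$ for each colour $t$, and we define the blocks in order. Write $r_{jl}^t=r_{jl}-\sum_{t'<t}(w_j^{t'})^Tw_l^{t'}$ for the residuals.

- If $j$ has colour less than $t$, put $w_j^t=0$.
- If $j$ has colour $t$, put $w_j^t=\sqrt\beta\,\epsilon_jg_j$.
- Otherwise, let $w_j^t$ be the shortest vector with $(w_j^t)^Tw_l^t=r_{jl}^t$ for all neighbours $l$ of colour $t$.

The residual of an edge becomes zero at the smaller of its two colours and stays zero. So the inner products are correct, and it remains to bound the lengths.

While all residuals are at most $2$ in absolute value, blocks of the third kind satisfy $|w_j^t|^2\le8q/\beta$. Consider an edge $jl$ whose two colours exceed $t$. At step $t$ its residual changes by at most $8q/\beta$.

Suppose $j$ and $l$ have no common neighbour of colour $t$. Reversing the signs of the colour-$t$ neighbours of $j$ then negates $w_j^t$ and fixes $w_l^t$, so the change has conditional mean zero. This covers all but at most $\sqrt D$ steps.

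Apply Azuma's inequality to the process stopped when some residual first exceeds $2$ in absolute value. With positive probability, every unfinished residual stays within
$$\frac{8q}\beta\big(\sqrt D+C\sqrt{D\log n}\big)\le1$$
of its initial value. On this event the process never stops, and $|w_j|^2\le\beta+16qD/\beta\lesssim\sqrt D$. ∎

### D.5 Proof of the Lower Bound $\Psi_3$

We may assume $\Psi_3>\max\{\Psi_1,\Psi_2\}$. By (1), this means $\nu^{3-\alpha}>h^{2\theta}$ and $\nu^{\alpha-1}>h^{2\theta}$. Their product gives $\nu>h^{2\theta}=h^{1-1/\alpha}$. The second alone gives $\nu>h^{1/\alpha}$. Hence also $\nu>h^{1/2}$, and every $\Delta\in[1,h]$ satisfies
$$\Delta^{3/2}\le N,\qquad\Delta b^2\le N,\qquad\text{where }b=\Delta^\theta.\tag{6}$$

We construct an embedding of dimension at most $\Delta\log^{C_1}n$, with $C_1$ independent of $\Delta$, and take $\Delta=h/\log^{C_1}n$. If this is less than one, then $h\lesssim1$, a case already settled.

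**Step 1: the leaves.** Fix a hub $H\subset B$ of volume $v_1$. Let $J$ be the set of free indices with $x_i\in\frac12A$ and $x_i^+\in\frac12H$. Whp $m=|J|\asymp N/L$. Condition on $J$. The triplets stay independent, and those outside $J$ have a bounded density on $\Omega^3$. Put
$$v_2=v_1\sqrt{\Delta/N},\qquad v_3=2^{-d}v_2\Delta^{-1/(2\alpha)},$$
so that $nv_2^2=\Delta/(NL^2)$ and $nv_3^2\le b^2/N$.

For $j\in J$, let the leaf $Q_j$ and the spike cube $Q_j'\subseteq\frac12Q_j$ be centred at $x_j$, with volumes $v_2$ and $v_3$. Discard $j$ if $Q_j$ meets another leaf, or if $x_j^-$ lies in $H$ or in a leaf. This has probability $O(mv_2+v_1)=o(1)$.

Our embedding will be supported on $H$ and on retained leaves. It therefore vanishes at one end of each negative pair with index in $J$: at $x_j^-$ if $j$ is retained, and at $x_j$ otherwise. We condition on the triplets in $J$, and from now on consider only constraints with index outside $J$.

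**Step 2: the constraint graph.** Join two retained leaves if a constraint has an end in each. The expected number of such constraints at one leaf is at most $Cnmv_2^2\le C\Delta$. So whp all degrees are $\lesssim\Delta$.

To count the common neighbours of $j$ and $l$, first expose the triplets with a point in $Q_j$. They determine the neighbours of $j$, and $\lesssim1$ of them also meet $Q_l$. The remaining triplets are still independent with bounded density. By (6), the expected number of them that join $l$ to a neighbour of $j$ is
$$\lesssim nv_2^2\Delta\le\Delta^2/N\le\sqrt\Delta .$$
Chernoff's inequality and a union bound show that, whp, any two leaves have $\lesssim\sqrt\Delta$ common neighbours. Lemma 3 thus applies with some $D\approx\Delta$.

**Step 3: cancelling the spikes.** Let $\sigma_j=\varphi_{Q_j'}$, and let $\sigma=(\sigma_j)$ be indexed by the retained leaves. Put
$$Z=\sum_{\text{constraints }(x,y)}\big(\sigma(x)\sigma(y)^T+\sigma(y)\sigma(x)^T\big).$$
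Each summand has norm at most $2$. Its square is diagonal, with expectation at most $Cmv_3^2I$. We have $nmv_3^2\le b^2$ and $b\ge1$. Applying (P2) separately to the positive and the negative pairs gives $a:=\|Z-\mathbb EZ\|_{\rm op}\lesssim b$ whp. The entries of $\mathbb EZ$ are at most $Cb^2/N\le Cb/\sqrt\Delta$.

The matrix $aI-Z+\mathbb EZ$ is the Gram matrix of vectors of squared length at most $2a$. By (P3), there are vectors $y_j$ in dimension $O(\Delta\log n)$ with
$$|y_j|^2\lesssim b,\qquad|y_j^Ty_l+Z_{jl}|\lesssim b/\sqrt\Delta\quad(j\ne l).$$
Apply Lemma 3 to the weights $-y_j^Ty_l-Z_{jl}$, and append the resulting vectors to the $y_j$. We obtain vectors $\omega_j$ in dimension $\lesssim\Delta$ with
$$|\omega_j|^2\lesssim b,\qquad\omega_j^T\omega_l=-Z_{jl}\quad\text{on every edge}.$$

**Step 4: the embedding.** Discard $j$ if a constraint has both ends in $Q_j$ or joins $Q_j$ to $H$. This has probability $O(L^{-2})$. Also discard $j$ if it is joined to one other leaf by two constraints, one of which has both ends in spike cubes. The two constraints may come from different triplets or from the same one, so by (6) this has probability at most
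$$Cm(nv_2^2)(nv_3^2)+Cmnv_2^3=O(L^{-2}).$$
Thus whp at least $m/2$ leaves remain, and no constraint has both ends in $H$. Summing over the remaining leaves, define
$$g=(\varphi_H,\,0),\qquad\ell=\sum_j(\sigma_j,\ \varphi_{Q_j}\omega_j).$$

The only constraints left to check have $x\in Q_j$ and $y\in Q_l$ with $j\ne l$. For these,
$$\ell(x)^T\ell(y)=\sigma_j(x)\sigma_l(y)-\varphi_{Q_j}(x)\varphi_{Q_l}(y)Z_{jl}.$$
If no constraint joins the two spike cubes, both terms vanish. Otherwise that constraint is the only one between the two leaves, so it is $(x,y)$. Then $\varphi_{Q_j}(x)=\varphi_{Q_l}(y)=1$ and $Z_{jl}=\sigma_j(x)\sigma_l(y)$, and the two terms cancel.

Hence (5) applies, with numerator at least $m/2$. Since $v_3^{1-\alpha}\asymp b\,v_2^{1-\alpha}$, (S3) gives $\|\ell\|^2\lesssim mb\,v_2^{1-\alpha}$. We conclude that
$$\lambda_h^*\gtrsim\sqrt{m/b}\,(v_1v_2)^{(\alpha-1)/2}\approx N^{1-\alpha}\Delta^{(1-\theta)/2}(N/\Delta)^{(3-\alpha)/4}\approx N^{1-\alpha}\Psi_3 .$$
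Together with Sections C.4 and D.3, this proves Theorem 3. ∎
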